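\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\range}{range}

\begin{document}

\title[Learnability for general metrics without locking data sets]{Learnability in the limit for general metrics: a proof without locking data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gold (1967) showed that no learner exactly identifies all finite languages together with an infinite one. Alves (2021) extended this to arbitrary metrics: in a family that is learnable in the limit, an increasing sequence of languages converges to its union whenever the union belongs to the family. That proof rests on Niyogi's version of the Blum and Blum theorem on locking data sets. In this note we give a short proof from the definitions alone. We run Gold's original construction with a tolerance that tends to zero, which produces a single text along which the learner passes near every term of the sequence. One triangle inequality then gives the theorem. No locking data set, auxiliary lemma or argument by contradiction is needed.
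\end{abstract}
\maketitle

\section{Introduction}

The basic obstruction to learning a language from positive examples was found by Gold (1967, \cite{gold}): a learner that identifies every finite language can be made to err infinitely often on any infinite one. Blum and Blum (1975, \cite{blum}) later introduced locking data sets, which became a standard route both to Gold's theorem and to the necessary condition of Angluin (1980, \cite{angluin}). Niyogi (2006, \cite{niyogi}) gave a version of the locking theorem for learners that converge in a metric. From it, Alves (2021, \cite[Theorem 3.2]{alves}) deduced that, within a learnable family, a strictly increasing sequence of languages must converge to its union. In this note we prove Alves's theorem directly, with no intermediate result. The device we use, leading the learner through the languages of a chain one after another, is due to Gold and is well known for exact learning; see Johnson (2004, \cite{johnson}) for an exposition and Kuriyama (2026, \cite[Lemma 7.4]{kuriyama}) for a recent instance. Our contribution is the observation that, with tolerance $1/n$ at the $n$-th language, this device transfers convergence from the learner's guesses to the chain itself. The theorem for general metrics thus takes no more work than its classical special case. Section 2 recalls the setting and the earlier argument, and Section 3 contains the proof.

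\section{Learnability and locking data sets in inductive inference}

We work in the setting of \cite{alves}. Fix a non-empty countable alphabet, list all words over it as $w_1,w_2,\dots$, and put
\[
W_n=\{w_1,\dots,w_n\}.
\]
A \emph{language} is a recursively enumerable set of words, and $\mathcal{F}$ is the family of finite languages. A \emph{data set} is a non-empty finite sequence of words. For a finite or infinite sequence $s$, we write $\range(s)$ for the set of its entries. A \emph{learner} is a map $\mathcal{A}$ from data sets to languages. Learners in \cite{alves} are required to be effective, and Theorem \ref{main} and Corollary \ref{cor} below hold with or without this requirement.

\begin{definition}
An infinite sequence $t$ of words is a \emph{text} for $L$ if $\range(t)=L$. Its prefix of length $k$ is denoted by $t_k$.
\end{definition}

Every non-empty language $L$ has a text, since it is countable and repetitions are allowed. Any finite sequence of words of $L$ can be continued to a text for $L$, simply by appending one.

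\begin{definition}\label{learn}
Let $\mathscr{C}$ be a family of languages and $d$ a metric on a set of languages containing $\mathscr{C}$. A learner $\mathcal{A}$ \emph{learns $\mathscr{C}$ in the limit} if, for every $L\in\mathscr{C}$ and every text $t$ for $L$,
\[
d(\mathcal{A}(t_k),L)\to 0\quad\text{as } k\to\infty .
\]
(In particular, this distance is defined for all large $k$.) If such a learner exists, $\mathscr{C}$ is \emph{learnable in the limit}. \emph{Exact} learning is the case of the zero-one metric, in which distinct languages are at distance $1$.
\end{definition}

These definitions are all that our proof uses. For comparison only, we recall the result on which the earlier proof depends.

\begin{theorem}[Niyogi \cite{niyogi}, after Blum and Blum \cite{blum}]\label{locking}
Let $\mathcal{A}$ learn $\mathscr{C}$ in the limit, let $L\in\mathscr{C}$ be non-empty, and let $\varepsilon>0$. Then some data set $l$ of words of $L$ is \emph{$\varepsilon$-locking}: $d(\mathcal{A}(s),L)<\varepsilon$ for every data set $s$ of words of $L$ that has $l$ as a prefix.
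\end{theorem}

Written out in full, the argument of \cite{alves} for a chain $L_1\subseteq L_2\subseteq\cdots$ with union $L_\infty$ has two parts. The first is Theorem \ref{locking} for $L_\infty$, which is quoted there. To prove it, one supposes that no data set is $\varepsilon$-locking and recursively builds a text on which $\mathcal{A}$ fails. The second part finds an index $n_0$ beyond which $L_n$ contains the locking data set, continues that data set to a text for each such $L_n$, and passes to the limit along each of these texts to bound $d(L_n,L_\infty)$ by $\varepsilon$. Cipriani, Ritter and San Mauro (2026, \cite[Theorems 3.2 and 3.3]{crs}) follow the same two-part plan for learning up to an equivalence relation.

\section{Results: A direct proof for general metrics}

Call a sequence of languages \emph{increasing} if each term is contained in the next. The theorem is stated in \cite{alves} for increasing sequences that are not eventually constant and have an infinite union. Neither restriction is needed below, and the terms may be finite or infinite.

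\begin{theorem}[Alves, 2021]\label{main}
Let $\mathscr{C}$ be learnable in the limit with respect to a metric $d$. If $(L_n)_{n=1}^{\infty}$ is an increasing sequence in $\mathscr{C}$ whose union $L_\infty$ belongs to $\mathscr{C}$, then $d(L_n,L_\infty)\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal{A}$ learn $\mathscr{C}$. We may assume that no $L_n$ is empty: either all are, and the claim is trivial, or only finitely many are, and we discard them.

Starting from the empty sequence $s_0$, define $s_1,s_2,\dots$ as follows. Continue $s_{n-1}$ to a text for $L_n$, and let $s_n$ be a prefix of that text, longer than $s_{n-1}$, such that
\begin{equation}\label{stage}
L_n\cap W_n\subseteq\range(s_n)\subseteq L_n
\qquad\text{and}\qquad
d(L_n,\mathcal{A}(s_n))<\frac1n .
\end{equation}
Every long enough prefix will do, because $L_n\cap W_n$ is finite and $\mathcal{A}$ learns $L_n$. The next step is then possible, since $\range(s_n)\subseteq L_{n+1}$.

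The $s_n$ are longer and longer prefixes of one infinite sequence $t$. Each word of $L_\infty$ lies in $L_n\cap W_n$ for large $n$, so the inclusions in \eqref{stage} show that $t$ is a text for $L_\infty$. As $\mathcal{A}$ learns $L_\infty$,
\[
d(L_n,L_\infty)\le\frac1n+d(\mathcal{A}(s_n),L_\infty)\longrightarrow0. \qedhere
\]
\end{proof}

\begin{remark}
The proof does not reprove Theorem \ref{locking} in passing. That theorem controls the distance to $L_\infty$ on \emph{all} continuations of a data set within $L_\infty$. Our construction never consults the distance to $L_\infty$, and the success of $\mathcal{A}$ on $L_\infty$ is used only in the last line, on one text. Continuing a data set to a text for $L_n$, which the earlier argument does after its recursion, is here the recursion step itself. This removes the notion of locking, the proof by contradiction that locking data sets exist, and the parameters $\varepsilon$ and $n_0$.
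\end{remark}

\begin{remark}\label{goldcase}
Let $L_\infty$ be infinite, put $L_n=L_\infty\cap W_n$, and use the zero-one metric. Then $d(L_n,L_\infty)=1$ for all $n$, so $\mathcal{F}\cup\{L_\infty\}$ is not exactly learnable. This is Gold's theorem. In this case the inequality in \eqref{stage} reads $\mathcal{A}(s_n)=L_n$, and the construction reduces to Gold's.
\end{remark}

For completeness we include the characterization that accompanies the theorem in \cite[Corollary 3.4]{alves}. The argument for sufficiency is the one given there.

\begin{corollary}[Alves, 2021]\label{cor}
A family $\mathscr{C}\supseteq\mathcal{F}$ is learnable in the limit if and only if every increasing sequence in $\mathscr{C}$ whose union lies in $\mathscr{C}$ converges to that union in the metric $d$.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{main}. Conversely, take the effective learner $\mathcal{A}(s)=\range(s)$. On a text for $L\in\mathscr{C}$, its guesses form an increasing sequence in $\mathcal{F}\subseteq\mathscr{C}$ with union $L$, so they converge to $L$.
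\end{proof}

The one construction left in the proof of Theorem \ref{main} is that of a text adapted to the learner. One might hope to replace it with a few texts written down in advance. We close with an instance of Gold's identification by enumeration \cite{gold}, which shows that success on such texts, even countably many of them, does not force the conclusion.

\begin{example}
Take the family and the metric of Remark \ref{goldcase}, and let $t^1,t^2,\dots$ be any texts for members of the family. For a data set $s$ of length $k$, let $\mathcal{B}(s)=\range(t^i)$, where $i\le k$ is least with $t^i_k=s$. If there is no such $i$, let $\mathcal{B}(s)=\range(s)$. The learner $\mathcal{B}$ is effective whenever the texts are uniformly computable. Fix $j$. For large $k$ we have $k\ge j$, and $t^i_k\ne t^j_k$ for every $i<j$ with $t^i\ne t^j$. Hence $\mathcal{B}(t^j_k)=\range(t^j)$ for large $k$. Thus $\mathcal{B}$ succeeds on every listed text, although $d(L_n,L_\infty)=1$ for all $n$.
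\end{example}

\end{document}
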